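# A Local Kadison–Singer Theorem and Row Sampling for All Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Row sampling algorithms for sliding windows oversample by a logarithmic factor. For a single matrix, the Kadison–Singer theorem removes this factor. We show that, for a stream known in advance, it can be removed on all windows at once. For any rows $r_1,\dots,r_n\in\mathbb R^{1\times d}$, there are signs $\xi_i$ such that every interval $I$ and every vector $x$ satisfy

$$\Big|\sum_{i\in I}\xi_i\,(r_ix)^2\Big|\le C\,\|x\|\Big(\sum_{i\in I}\|r_i\|^2(r_ix)^2\Big)^{1/2},$$

where $C$ is an absolute constant. Each window, and each direction within it, is charged only for its own variance. There is no assumption on the rows and no dependence on $n$ or $d$. The signs can be computed offline in deterministic polynomial time with real arithmetic.

We deduce that one nested family of row samples preserves all singular values of all windows up to additive error, at every dyadic sampling rate and with no logarithmic loss. We also show that sampling at online plus reverse online leverage scores, oversampled by $O(1/\varepsilon^2)$, has an outcome that spectrally approximates every window of at least a prescribed length. The signing theorem is tight up to the constant. It fails for deterministic online signings, and it fails if rows expire in last-in, first-out order.

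## 1 Introduction

Many data streams are queried only about their recent past. The sliding window model of Datar et al. [DGIM02] captures this by treating the last $W$ updates as the input. For numerical statistics, exponential and smooth histograms [DGIM02, BO07] cut the stream at a few well-chosen times, so that every window is close to one that starts at a cut.

Braverman, Drineas, Upadhyay, Woodruff and Zhou [BDU+19] (see also [BDM+20]) brought numerical linear algebra into this model. They showed that the basic matrix problems do not fit the smooth histogram framework, and they turned to row sampling. Their algorithm keeps a row with probability proportional to its *reverse online leverage score*, which measures the row against those that arrive after it. Like other methods based on independent sampling, it multiplies the scores by a logarithmic factor to control all directions and all windows.

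For one matrix, this factor is an artifact of independence. Batson, Spielman and Srivastava [BSS12] removed it by choosing weights adaptively, and Cohen, Musco and Pachocki [CMP16] adapted their method to the prefixes of a stream. With prescribed weights the question becomes the Kadison–Singer problem, in Weaver's formulation [Wea04], which Marcus, Spielman and Srivastava solved [MSS15]. In the form due to Kyng, Luh and Song [KLS20], rank-one symmetric matrices $P_i$ always have a signing with

$$\Big\|\sum_i\xi_iP_i\Big\|\le4\Big\|\sum_iP_i^2\Big\|^{1/2}.$$

There are now proofs without interlacing polynomials [AS26] and polynomial-time algorithms [EJ26, Kat26, JSS26].

These signing theorems control one sum. A stream has quadratically many overlapping windows, whose variances may differ by arbitrary factors. Bounding every partial sum by a common quantity, as in prefix discrepancy [Ban12, DJJ26], would not be enough: the variance of a long stream says nothing useful about a short window. This leads to the following question.

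> *Can one choice of rows be as accurate on every window as the Kadison–Singer theorem guarantees for that window alone?*

We show that it can, up to an absolute constant.

### 1.1 Our Contributions

A *window* is any interval $I\subseteq[n]$, and $A_I$ is the matrix with rows $r_i$, $i\in I$. Further notation is in Appendix A. Our main result holds for positive semidefinite (PSD) updates of any rank.

**Theorem 1.1 (Local Kadison–Singer Theorem).** *Let $P_1,\dots,P_n\in\mathbb R^{d\times d}$ be PSD, and let $C_0=2500$. There is $\xi\in\{\pm1\}^n$ such that, for every window $I$ and every $x\in\mathbb R^d$,*

$$\Big|\sum_{i\in I}\xi_i\,x^\top P_ix\Big|\le C_0\|x\|\Big(\sum_{i\in I}\operatorname{tr}(P_i)\,x^\top P_ix\Big)^{1/2}.$$

*Given the whole sequence, a deterministic algorithm finds $\xi$ with $\operatorname{poly}(n,d,\log\kappa)$ real-arithmetic operations. Here $\kappa$ is the ratio of the largest to the smallest nonzero trace. (See Section 3.)*

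For $P_i=r_i^\top r_i$ we have $\operatorname{tr}(P_i)P_i=P_i^2$. Every window then has signed sum of norm at most $C_0\sigma_I$, where $\sigma_I=\|\sum_{i\in I}P_i^2\|^{1/2}$. The case $I=[n]$ is the signing bound of [KLS20], up to the constant. By compactness, the existence statement extends to infinite streams.

| Signing | Windows covered | Error on window $I$ |
|---|---|---|
| Independent signs [Tro12] | all | $O(\sigma_I\sqrt{\log(nd)})$ |
| [KLS20]; algorithm in [EJ26] | one, fixed in advance | $O(\sigma_I)$ |
| Theorem 1.1 | all | $O(\sigma_I)$ |

*Table 1: Bounds for rank-one updates. The last two signings are chosen offline.*

Repeated halving turns signs into samples. Throughout, powers of two may have negative exponents.

**Theorem 1.2 (All Windows at All Rates).** *Let $r_1,\dots,r_n$ be rows and let $w_i\ge\|r_i\|^2$ be powers of two. For each power of two $\lambda$, put $p_i(\lambda)=\min(1,w_i/\lambda)$. There are nested sets $U_\lambda\supseteq U_{2\lambda}$ with the following property. Let $M_{\lambda,I}$ have rows $r_i/\sqrt{p_i(\lambda)}$ for $i\in U_\lambda\cap I$. Then for all $\lambda$, all windows $I$ and all $x$,*

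$$\Big|\,\|M_{\lambda,I}\,x\|-\|A_Ix\|\,\Big|\le C_1\sqrt\lambda\,\|x\|,\qquad \Big|\,|U_\lambda\cap I|^{1/2}-\Big(\sum_{i\in I}p_i(\lambda)\Big)^{1/2}\Big|\le C_1,$$

*where $C_1=9000$. (See Section 4.1.)*

For example, discard zero rows and take each $w_i$ minimal. Given a window $I$ and $m\ge1$, choose $\lambda\approx\|A_I\|_F^2/m$. That level contains $O(m)$ rows of $I$ and preserves every singular value of $A_I$ to within $O(\|A_I\|_F/\sqrt m)$. Independent sampling by squared norms loses a logarithmic factor even on one window [RV07].

We next obtain relative error from the scores of [BDU+19].

**Theorem 1.3 (Spectral Approximation with Constant Oversampling).** *Fix $W\ge2$, $\varepsilon\in(0,1)$ and $\gamma\ge0$. Cut the stream into blocks of $W$ rows. Let $\tau_i$ be the sum of the online and reverse online $\gamma$-ridge leverage scores of $r_i$ within its block. There are rates $p_i=\Theta(\min(1,\tau_i/\varepsilon^2))$, determined by $\tau_i$ and $\varepsilon$, and a set $U$, chosen offline, with the following property. The matrix $M_I$ with rows $r_i/\sqrt{p_i}$, $i\in U\cap I$, satisfies*

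$$(1-\varepsilon)(A_I^\top A_I+\gamma\,\mathrm{Id})\preceq M_I^\top M_I+\gamma\,\mathrm{Id}\preceq(1+\varepsilon)(A_I^\top A_I+\gamma\,\mathrm{Id})$$

*for every window $I$ of at least $W$ rows, and for every prefix and suffix of a block. Every window $I$ contains $O(1+\varepsilon^{-2}\sum_{i\in I}\tau_i)$ sampled rows. (See Section 4.2.)*

Suppose, as in [BDU+19], that all nonzero singular values of consecutive rows lie between $1/\operatorname{poly}(W)$ and $\operatorname{poly}(W)$. With $\gamma=0$, the sample then has $O(\varepsilon^{-2}d\log W)$ rows among any $W$ consecutive ones.

These theorems concern the accuracy that a sample can achieve. Our algorithm reads the whole stream, so we claim no improvement in the space of one-pass algorithms. The following result shows that some restrictions are necessary.

**Theorem 1.4 (Lower Bounds).** *(See Section 5.3.)*

1. *For the incidence rows of a simple graph in any order, every signing has error at least $\sigma_I/2$ on every window.*
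2. *For every integer $L\ge1$, there is a last-in, first-out sequence of insertions and deletions of unit rows whose current variance always has norm at most $L$, but for which every signing has error at least $L/4$ at some time. Every deterministic online signer also has error at least $L/4$ on some insertion-only stream of unit rows with variance at most $L$.*
3. *For infinitely many $W$, there is a stream with $m=\Theta(\log W)$ consecutive rows, each of leverage score at most $3/m$ in every window of length $W$, such that any reweighted sample that spectrally approximates all these windows keeps more than $m/2$ of them.*

The third part shows that the scores in Theorem 1.3 cannot be replaced by ordinary leverage scores within windows.

### 1.2 Overview of Our Techniques

For scalars, one would cut the stream into pieces of equal variance at each dyadic scale. For matrices, different directions accumulate variance at different speeds, and no set of cuts suits them all. The same feature of the Loewner order makes the spectral histogram of [BDU+19] use a number of checkpoints that grows with the dimension. We therefore avoid cutting the stream.

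**Paths in Place of Windows.** Testing a window against $x$ means using a test vector that equals $x$ inside the window and zero outside. We allow the test vector to fade gradually, moving at time $i$ only within the range of $P_i$. Each direction then fades at its own speed. For each scale $\sigma$, we define a Euclidean norm on such paths. In this norm the entire stream has variance at most $\sigma^2$, however long it is. Thus each scale is one ordinary discrepancy problem.

**Sharpening the Boundary.** A faded window has two unwanted tails. We join a left tail of scale $\sigma$ to a right tail of scale $\sigma/2$. The result is a path of bounded norm, so the errors of the two tails cancel up to $O(\sigma)$. Repeating this at smaller scales gives a geometric series, and no logarithm appears.

**All Scales at Once.** One signing must serve every scale. We adapt the method of Ezeunala and Jiang [EJ26]; related methods appear in [Kat26, JSS26]. From that work we take a resolvent potential with concave reserves, the distinction between heavy and light coordinates, and the restriction to a subspace on which feedback contracts.

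We make two changes. A heavy coordinate is retired only from the scale at which it is heavy, and it continues to move in the others. Also, the reserve grows quadratically, which makes the numbers of constraints imposed by the scales summable.

**From Signs to Samples.** Iterating a Kadison–Singer partition is a known route to sampling [NOU16, FY19]. The directional bound makes the errors add at the level of norms. For relative error, we replace each row by the shortest coefficient vector that expresses it in terms of the rows from that time onward. The squared length of this vector is the reverse online leverage score. A different treatment of changing normalizations, for random sampling, appears in [GKP+26].

**Organization of the rest of the paper.** Section 2 gives the simultaneous rounding procedure. Section 3 proves Theorem 1.1, and Section 4 derives the sampling theorems. Section 5 contains applications and lower bounds. No earlier discrepancy theorem is used as a black box.

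## 2 A General Rounding Procedure

**Theorem 2.1.** *For $k\in[K]$ and $i\in[n]$, let $P_{ki}\in\mathbb R^{d_k\times d_k}$ be PSD with trace $a_{ki}$. Suppose that*

$$\sum_i a_{ki}P_{ki}\preceq\mathrm{Id}\quad\text{for every }k,\qquad \sum_k\sqrt{a_{ki}}\le1\quad\text{for every }i.$$

*Then there is $\xi\in\{\pm1\}^n$ with $\|\sum_i\xi_iP_{ki}\|\le300$ for every $k$. It can be found deterministically with $\operatorname{poly}(n,\sum_kd_k)$ real-arithmetic operations.*

Replace each matrix of trace less than $1/n$ by zero. This changes each signed sum by at most $1$ in norm. Next, list every family twice, once with orientation $o_k=1$ and once with $o_k=-1$. We now have

$$\|P_{ki}\|\le a_{ki}\le1,\qquad\sum_k\sqrt{a_{ki}}\le2,\tag{1}$$

and it suffices to achieve $o_k\sum_i\xi_iP_{ki}\preceq299\,\mathrm{Id}$ for all $k$. Let $D$ be the sum of the dimensions after this duplication.

### 2.1 The Potential

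Put $c=10^4$ and define

$$\psi(y)=2-y^2,\qquad\varphi_{ki}(q)=c\,(q+q^2/a_{ki})\quad\text{when }a_{ki}>0.$$

**Definition 2.2.** A *state* consists of:

- a set $F\subseteq[n]$ of *active* indices;
- a vector $y\in[-1,1]^n$ with $y_i=\pm1$ for $i\notin F$;
- a set $J$ of *live* pairs $(k,i)$, each with $i\in F$ and $P_{ki}\ne0$.

For a pair that is not live, set $z_{ki}=1$ if $i\in F$, and $z_{ki}=o_ky_i$ otherwise. The remaining $z_{ki}$ and a real number $t$ are variables. Write

$$S_k=t\,\mathrm{Id}-\sum_iz_{ki}P_{ki},\qquad X_k=S_k^{-1},\qquad q_{ki}=\operatorname{tr}(P_{ki}X_k).$$

The *potential* $R$ of the state is the minimum of $t+\frac1D\sum_k\operatorname{tr}X_k$ subject to $S_k\succ0$ for all $k$ and

$$z_{ki}\ge o_ky_i+\psi(y_i)\,\varphi_{ki}(q_{ki})\qquad\text{for }(k,i)\in J.\tag{2}$$

This is a convex program in $(t,z)$. It is strictly feasible: take $z_{ki}=o_ky_i+1$ on live pairs and $t$ large.

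Every feasible point has $z_{ki}\ge-1$, so $0\prec S_k\preceq(t+n)\mathrm{Id}$ and $z_{ki}P_{ki}\preceq(t+n)\mathrm{Id}$. An upper bound on the objective therefore bounds $|t|$, every $\operatorname{tr}X_k$ and every live $z_{ki}$. Hence sublevel sets are compact, even when $y$ is allowed to vary, and minima are attained.

The *initial state* has $F=[n]$, $y=0$ and all nonzero pairs live. Take $t=290$ and $z_{ki}=140a_{ki}$ on these pairs. Then $S_k\succeq150\,\mathrm{Id}$ and $q_{ki}\le a_{ki}/150$. The right side of (2) is at most $2c(150^{-1}+150^{-2})a_{ki}<140a_{ki}$. So initially $R\le291$.

If $F=\emptyset$, then $o_k\sum_iy_iP_{ki}\preceq R\,\mathrm{Id}$. Our aim is thus to empty $F$ without substantially raising $R$. We use two operations.

- RETIRE$(k,i)$ removes $(k,i)$ from $J$.
- FREEZE$(i)$ rounds $y_i$ to a nearest sign, removes $i$ from $F$, and removes its pairs from $J$.

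**Observation 2.3.** *Let $(t,z)$ be optimal. RETIRE$(k,i)$ raises $R$ by at most $\max(0,1-z_{ki})$. FREEZE$(i)$ raises $R$ by at most $1-|y_i|$, and does not raise it if $i$ has no live pair.*

*Proof.* In each family at most one coefficient $z_{ki}$ changes, and it increases by at most the stated amount. Raise $t$ by that amount. By (1), no $S_k$ decreases. Hence no $q_{kj}$ or $\operatorname{tr}X_k$ increases, and the remaining constraints still hold. ∎

When discussing one family, we drop $k$ and let $i,j$ range over its live indices. At an optimum, write $\varphi_i,\varphi_i',\varphi_i''$ for the values at $q_i$, and set

$$b_j=\operatorname{tr}(P_jX^2)>0,\quad B_{ij}=\operatorname{tr}(P_iXP_jX)\ge0,\quad\Lambda_i=\psi(y_i)\varphi_i',\quad T=\operatorname{diag}(\Lambda)B.$$

**Lemma 2.4.** *At an optimum, all constraints (2) are tight. Each family has a positive vector $\mu$ such that*

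$$\mu=b+T^\top\mu,\qquad\mu_i\Lambda_ib_i\le D.\tag{3}$$

*The matrix $\mathrm{Id}-T$ has an entrywise nonnegative inverse.*

*Proof.* Let $\mu_i/D\ge0$ be the Lagrange multipliers, which exist by strict feasibility. We have $\partial X/\partial z_j=XP_jX$ and $\partial X/\partial t=-X^2$. Stationarity in $z_j$ gives the equation in (3). It follows that $\mu_j\ge b_j>0$, so all constraints are tight.

Stationarity in $t$ says that $\operatorname{tr}X^2+\sum_i\mu_i\Lambda_ib_i$, summed over the families, equals $D$. This gives the inequality in (3).

Finally, $T$ is nonnegative and $T^\top\mu<\mu$ entrywise. Its spectral radius is therefore less than one, and $(\mathrm{Id}-T)^{-1}=\sum_{r\ge0}T^r$. ∎

Hold $t$ at its optimal value and regard (2) as a system of equations. Its Jacobian in $z$ is $\mathrm{Id}-T$ in each family. By the implicit function theorem, it has a smooth solution $z(y')$ as the active coordinates of $y'$ vary near $y$. Let $\Phi(y')=\sum_k\operatorname{tr}X_k$ along this solution. For nearby $y'$ in the cube,

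$$R(y')\le t+\Phi(y')/D,\qquad\text{with equality at }y'=y.\tag{4}$$

### 2.2 A Direction of Negative Curvature

**Lemma 2.5.** *Suppose that $F\ne\emptyset$, every active index has a live pair, and the optimum has $z_{ki}<1$ on all live pairs. Then the Hessian of $\Phi$ at $y$ has a negative eigenvalue.*

*Proof.* Fix a family. Tightness gives $\psi(y_i)\varphi_i=z_i-oy_i<2$. We also have $\psi\ge1$, $q_i\varphi_i'\le2\varphi_i$ and $q_i\varphi_i''\le\varphi_i'$. Consequently

$$\varphi_i<2,\qquad q_i\le\varphi_i/c,\qquad q_i\le\sqrt{2a_i/c},\qquad\Lambda_iq_i\le4.\tag{5}$$

*Step 1: the second derivative.* Move $y$ along a line with velocity $h\in\mathbb R^F$, and use dots for derivatives. Put $g=\dot z$ and $G=\sum_ig_iP_i$. Then $\dot q=Bg$, and differentiating (2) gives

$$g=u+Tg,\qquad u_i=\big(o+\psi'(y_i)\varphi_i\big)h_i,\qquad|u_i|\le5|h_i|.\tag{6}$$

In particular, $g$ is linear in $h$.

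Let $e_i=\operatorname{tr}(P_iXGXGX)$. Then $\ddot q_i=2e_i+(B\ddot z)_i$. Cauchy–Schwarz, applied to $X^{1/2}P_i^{1/2}$ and $X^{1/2}GXP_i^{1/2}$, gives

$$\dot q_i^{\,2}\le q_ie_i.\tag{7}$$

Differentiating (2) twice yields

$$\ddot z_i=-2\varphi_ih_i^2+2\psi'(y_i)\varphi_i'h_i\dot q_i+\psi(y_i)\varphi_i''\dot q_i^{\,2}+\Lambda_i\ddot q_i.$$

Since $|\psi'|\le2$, the second term is at most

$$\varphi_ih_i^2+4(\varphi_i')^2\dot q_i^{\,2}/\varphi_i\le\varphi_ih_i^2+8\Lambda_ie_i.$$

The third term is at most $\Lambda_ie_i$. Thus

$$\big((\mathrm{Id}-T)\ddot z\big)_i\le-\varphi_ih_i^2+11\Lambda_ie_i.$$

Set $Y=\mathrm{Id}+\sum_i\mu_i\Lambda_iP_i$. Define a linear map $H$, with values in matrices under the Frobenius norm, by

$$Hv=X^{1/2}\Big(\sum_iv_iP_i\Big)XY^{1/2}.$$

Then $\|Hg\|^2=\operatorname{tr}(XGXGX)+\sum_i\mu_i\Lambda_ie_i$. By (3), $b^\top=\mu^\top(\mathrm{Id}-T)$, so

$$\operatorname{tr}\ddot X=2\operatorname{tr}(XGXGX)+b^\top\ddot z\le11\|Hg\|^2-\sum_i\mu_i\varphi_ih_i^2.\tag{8}$$

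Since $P_jXP_j\preceq q_jP_j$, the $j$th column $H_j$ of $H$ satisfies

$$\|H_j\|^2\le q_j\operatorname{tr}(YXP_jX)=q_j\Big(b_j+\sum_i\mu_i\Lambda_iB_{ij}\Big)=\mu_jq_j.\tag{9}$$

*Step 2: controlling the feedback.* Factor $T=\Delta\Gamma$, where

$$\Delta=\operatorname{diag}\big(\sqrt{\Lambda_iq_i/\mu_i}\big),\qquad\Gamma=\operatorname{diag}\big(\sqrt{\mu_i\Lambda_i/q_i}\big)B.$$

By (7), $\|\Gamma g\|^2\le\sum_i\mu_i\Lambda_ie_i\le\|Hg\|^2$. By (9) and (5),

$$\|H\Delta\|_F^2\le\sum_i\Lambda_iq_i^2\le4\sum_iq_i.$$

Hence $H\Delta$ has at most $16\sum_iq_i$ singular values above $1/2$. Require $\Gamma g$ to be orthogonal to the corresponding right singular vectors. These are linear conditions on $h$. Under them, $\|HTg\|\le\frac12\|Hg\|$, and (6) gives

$$\|Hg\|\le2\|Hu\|.\tag{10}$$

Impose these conditions in every family. By (1) and (5), their total number is at most

$$16\sqrt{2/c}\,\sum_{i\in F}\sum_k\sqrt{a_{ki}}\le32\sqrt{2/c}\,|F|<0.46|F|.$$

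Let $\mathcal V\subseteq\mathbb R^F$ be the subspace on which they all hold.

*Step 3: counting dimensions.* Let $Q(h)$ be the sum of $44\|Hu\|^2$ over the families, and let $\omega_i=\sum_{k:(k,i)\in J}\mu_{ki}\varphi_{ki}>0$. By (8) and (10),

$$\ddot\Phi\le Q(h)-\sum_{i\in F}\omega_ih_i^2\qquad\text{for }h\in\mathcal V.$$

The form $Q$ is PSD. By (5), (6) and (9), its diagonal entries satisfy $Q_{ii}\le(44\cdot25/c)\,\omega_i=0.11\,\omega_i$.

In the coordinates $\sqrt{\omega_i}h_i$, it therefore has trace at most $0.11|F|$, and at most $0.11|F|$ eigenvalues that are at least one. So $Q(h)-\sum_i\omega_ih_i^2$ is negative definite on a subspace of codimension at most $0.11|F|$. This subspace meets $\mathcal V$ in a nonzero vector. ∎

*Proof of the existence statement in Theorem 2.1.* Choose a state of minimum potential, and among these choose one with $|F|+|J|$ least. Its potential is at most $291$.

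Suppose that $F\ne\emptyset$. By Observation 2.3, every active index has $|y_i|<1$ and a live pair, and every live pair has $z_{ki}<1$. By (4), $\Phi$ has a local minimum at $y$. This contradicts Lemma 2.5. Hence $F=\emptyset$, and $\xi=y$ is the required signing. ∎

### 2.3 Algorithm

In this subsection, "polynomial" means polynomial in $n+D$. We first check that the optimum is well conditioned whenever $R\le293$.

In that case, the bounds following Definition 2.2 show that $\|S_k\|$ and $\|X_k\|$ are polynomially bounded. Since live pairs have $a_i\ge1/n$, each $b_i$ is at least inverse polynomial. Also $\Lambda_i\ge c$, so (3) bounds each $\mu_i$ by a polynomial. The identity $\mu^\top=b^\top(\mathrm{Id}-T)^{-1}$ bounds entry $(j,i)$ of this nonnegative inverse by $\mu_i/b_j$.

The equations (2) thus have a polynomially bounded inverse Jacobian. Their derivatives of order at most three are polynomially bounded on a ball of inverse-polynomial radius. The contraction-mapping proof of the implicit function theorem then gives a polynomial $L$ such that $\Phi$ is defined within distance $1/L$ of $y$, with third directional derivatives at most $L$ in absolute value.

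The convex program can be solved to any inverse-polynomial accuracy by the ellipsoid method. Indeed, its feasible points of value at most $294$ lie in a ball of polynomial radius. They also contain a ball of inverse-polynomial radius, centered at the optimum with $t$ raised by $1/2$.

On this set, $\operatorname{tr}S_k^{-1}$ is strongly convex in $S_k$ with inverse-polynomial modulus. So we also obtain the optimal $X_k$ to any inverse-polynomial accuracy. The tight equations (2) and their derivatives then give $z$, $\nabla\Phi$ and $\nabla^2\Phi$ to any such accuracy.

Put $\theta=1/(2n(L+D+2))$.

> **Algorithm 1: ROUND**
>
> Start from the initial state. While $F\ne\emptyset$, perform the first applicable step.
>
> 1. If an active $i$ has $|y_i|\ge1-\theta$ or has no live pair, call FREEZE$(i)$.
> 2. Compute the optimal $z$ to accuracy $\theta/2$. If a live pair has computed value at least $1-\theta/2$, retire it.
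> 3. Find a unit vector $h\in\mathbb R^F$ with $h^\top\nabla^2\Phi\,h\le\theta$. Choose its sign so that the derivative of $\Phi/D-\|y\|^2/n$ along $h$ is at most $\theta^2$. Replace $y$ by $y+\theta h$.
>
> Return $y$.

*Proof of the algorithmic statement in Theorem 2.1.* Let $\Psi=R-\|y\|^2/n$. Steps 1 and 2 occur at most $n(D+1)$ times. Each raises $\Psi$ by at most $\theta$, for a total of at most one.

If Step 3 is reached, Lemma 2.5 supplies $h$, and the move stays in the cube. By (4) and Taylor's theorem, it changes $\Psi$ by at most

$$(L+2)\theta^3-\theta^2/n\le-\theta^2/(2n).$$

Inductively, $\Psi\le292$ and $R\le293$ throughout. Since $\Psi\ge-n-1$, the algorithm stops after polynomially many steps. ∎

## 3 Balancing Every Window

We now prove Theorem 1.1. Discard zero matrices, and put $a_i=\operatorname{tr}P_i$ and $V_i=a_iP_i$. Let $\sigma_{\max}$ be the least power of two that is at least $\sum_ia_i$. A *scale* is a power of two $\sigma\le\sigma_{\max}$.

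### 3.1 Paths

**Definition 3.1.** A *$\sigma$-path* $f$ is specified by vectors $f_0,g_1,\dots,g_n\in\mathbb R^d$. Its positions and midpoints are

$$f_i=f_{i-1}+\sigma^{-1}V_i^{1/2}g_i,\qquad m_i=\tfrac12(f_{i-1}+f_i).$$

Its *energy* is

$$\mathcal E_\sigma(f)=\|f_0\|^2+\|f_n\|^2+\sum_{i=1}^n\Big(\|g_i\|^2+\sigma^{-2}\,m_i^\top V_im_i\Big).$$

The energy is a positive definite quadratic form, so the $\sigma$-paths form a Euclidean space of dimension $d(n+1)$.

**Lemma 3.2.** *Every $\sigma$-path satisfies $\|m_i\|^2\le\frac12\mathcal E_\sigma(f)$ for all $i$.*

*Proof.* We have

$$\big|\,\|f_i\|^2-\|f_{i-1}\|^2\big|=2\sigma^{-1}\big|g_i^\top V_i^{1/2}m_i\big|\le\|g_i\|^2+\sigma^{-2}m_i^\top V_im_i.$$

Sum this from both ends of the stream up to position $j$. The result is $2\|f_j\|^2\le\mathcal E_\sigma(f)$. The bound for midpoints follows by convexity. ∎

**Lemma 3.3 (One signing for all paths).** *There is $\xi\in\{\pm1\}^n$ such that, for every scale $\sigma$ and every $\sigma$-path $f$,*

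$$\Big|\sum_{i=1}^n\xi_i\,m_i^\top P_im_i\Big|\le308\,\sigma\,\mathcal E_\sigma(f).$$

*Proof.* Choose orthonormal coordinates for $\mathcal E_\sigma$, and let $E_{\sigma i}$ be the matrix of the map $f\mapsto m_i$. Lemma 3.2 says that $\|E_{\sigma i}\|^2\le1/2$. Define

$$P_{\sigma i}=\begin{cases}\sigma^{-1}E_{\sigma i}^\top P_iE_{\sigma i}&\text{if }\sigma\ge8a_i,\\0&\text{otherwise.}\end{cases}$$

Only finitely many scales have a nonzero matrix, and $\operatorname{tr}P_{\sigma i}\le a_i/(2\sigma)$. For each scale,

$$\sum_i\operatorname{tr}(P_{\sigma i})\,f^\top P_{\sigma i}f\le\frac1{2\sigma^2}\sum_im_i^\top V_im_i\le\mathcal E_\sigma(f).$$

For each index,

$$\sum_\sigma\sqrt{\operatorname{tr}P_{\sigma i}}\le\frac14\sum_{j\ge0}2^{-j/2}<1.$$

Theorem 2.1 therefore applies. Under its signing, the terms with $\sigma\ge8a_i$ contribute at most $300\sigma\mathcal E_\sigma(f)$ in absolute value. Each remaining term satisfies $m_i^\top P_im_i\le8\sigma^{-1}m_i^\top V_im_i$, so together they contribute at most $8\sigma\mathcal E_\sigma(f)$. ∎

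Fix this signing for the rest of the section.

### 3.2 Removing the Tails

Let $0\le j\le n$, let $x$ be a unit vector, and let $s>0$. The *right tail of width $s$ from $(j,x)$* is defined by

$$f_j=x,\qquad f_i-f_{i-1}=-s^{-2}V_im_i\quad\text{for }i>j.$$

This determines $f_i$, because $\mathrm{Id}+V_i/(2s^2)$ is invertible. Taking the inner product with $2m_i$ and summing gives

$$\sum_{i>j}m_i^\top V_im_i=\frac{s^2}2\big(1-\|f_n\|^2\big).\tag{11}$$

The tail can be used as part of a $\sigma$-path by setting $g_i=-\sigma s^{-2}V_i^{1/2}m_i$. By (11), its contribution to the energy, including the endpoint term, is

$$\|f_n\|^2+\frac12\Big(\frac{\sigma^2}{s^2}+\frac{s^2}{\sigma^2}\Big)\big(1-\|f_n\|^2\big).$$

This equals $1$ when $s=\sigma$, and is at most $17/8$ when $s=\sigma/2$.

The *left tail* is the mirror image: $f_j=x$ and $f_{i-1}-f_i=-s^{-2}V_im_i$ for $i\le j$. It obeys the same estimates. Let $\mathrm{Left}_s(j,x)$ and $\mathrm{Right}_s(j,x)$ be the sums of $\xi_i\,m_i^\top P_im_i$ along the two tails, over $i\le j$ and $i>j$ respectively.

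**Lemma 3.4 (Tails have small error).** *For every scale $\sigma$, both $|\mathrm{Left}_\sigma(j,x)|$ and $|\mathrm{Right}_\sigma(j,x)|$ are at most $\frac{25}4\cdot308\,\sigma$.*

*Proof.* Fix $(j,x)$, and let $\beta(s)$ be the larger of the two absolute values at width $s$. Join the left tail of width $\sigma$ to the right tail of width $\sigma/2$. This is a $\sigma$-path of energy at most $25/8$. Lemma 3.3 gives

$$\big|\mathrm{Left}_\sigma(j,x)+\mathrm{Right}_{\sigma/2}(j,x)\big|\le\tfrac{25}8\cdot308\,\sigma.$$

The same holds with left and right exchanged. Hence

$$\beta(\sigma)\le\beta(\sigma/2)+\tfrac{25}8\cdot308\,\sigma.$$

By (11), $\beta(s)\le s^2/(2\min_ia_i)$, which tends to zero with $s$. Summing the geometric series proves the lemma. ∎

*Proof of Theorem 1.1.* Let $I=\{j+1,\dots,l\}$, let $\|x\|=1$, and put $v=\sum_{i\in I}x^\top V_ix$. If $v=0$, every term in the desired sum vanishes, so assume that $v>0$.

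For a scale $\sigma$, take the path that equals $x$ at positions $j,\dots,l$ and has tails of width $\sigma$ on both sides. With $g_i=0$ on $I$, its energy is $2+v/\sigma^2$. Apply Lemma 3.3 and subtract the two tails using Lemma 3.4:

$$\Big|\sum_{i\in I}\xi_i\,x^\top P_ix\Big|\le308\Big(\frac{29}2\sigma+\frac v\sigma\Big).$$

Choose a power of two $\sigma$ within a factor $\sqrt2$ of $\sqrt{2v/29}$. It is a scale, since $\sigma\le\sqrt v\le\sum_ia_i$. The right side is then at most

$$308\sqrt{29/2}\,\big(\sqrt2+1/\sqrt2\big)\sqrt v<2500\sqrt v.$$

For the running time, Lemma 3.3 makes one call to Theorem 2.1, with $O(\log(2n\kappa))$ families of dimension $d(n+1)$. These families are obtained from Cholesky factorizations of the forms $\mathcal E_\sigma$. ∎

## 4 Row Sampling

### 4.1 Repeated Downsampling

*Proof of Theorem 1.2.* Append one coordinate to each row, setting $\hat r_i=(r_i,\sqrt{w_i})$. Then $\|\hat r_i\|^2\le2w_i$. Put $U_\nu=[n]$ for all powers of two $\nu\le\min_iw_i$.

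Given $U_\nu$, call $i\in U_\nu$ *eligible* if $w_i\le\nu$. Apply Theorem 1.1 to the matrices $\hat r_i^\top\hat r_i/p_i(\nu)$ for eligible $i$, with zero matrices in the other positions. Each has trace at most $2\nu$. Form $U_{2\nu}$ by deleting the eligible indices of sign $-1$. The weight $1/p_i$ of each eligible survivor doubles, and the other weights remain one.

Fix $\lambda$, a window $I$ and $\hat x\in\mathbb R^{d+1}$. For $\nu\le\lambda$, define

$$N_\nu=\Big(\sum_{i\in U_\nu\cap I,\ w_i<\lambda}\frac{(\hat r_i\hat x)^2}{p_i(\nu)}\Big)^{1/2}.$$

For $\nu\le\lambda/2$, every eligible index has $w_i<\lambda$. So $N_{2\nu}^2-N_\nu^2$ is exactly the signed sum controlled by Theorem 1.1, and

$$|N_{2\nu}^2-N_\nu^2|\le C_0\sqrt{2\nu}\,\|\hat x\|\,N_\nu.$$

It follows that $|N_{2\nu}-N_\nu|\le C_0\sqrt{2\nu}\,\|\hat x\|$. Summing over $\nu\le\lambda/2$ gives

$$\Big|N_\lambda-\Big(\sum_{i\in I,\ w_i<\lambda}(\hat r_i\hat x)^2\Big)^{1/2}\Big|\le\frac{C_0\sqrt\lambda\,\|\hat x\|}{1-2^{-1/2}}\le C_1\sqrt\lambda\,\|\hat x\|.$$

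Rows with $w_i\ge\lambda$ are all kept with weight one. Including them adds the same nonnegative quantity under two square roots, which cannot increase their difference. Taking $\hat x=(x,0)$ proves the first bound. Taking $\hat x=(0,\lambda^{-1/2})$, and adding the number of rows with $w_i\ge\lambda$ under both roots, proves the second. ∎

For $\lambda>\sum_iw_i$, both bounds hold with $U_\lambda=\emptyset$. We make this choice, so only finitely many halvings are needed.

### 4.2 Reverse Online Leverage Scores

For a set $Z\ni i$, let $K_Z=A_Z^\top A_Z+\gamma\,\mathrm{Id}$ and $\tau_i(Z)=r_iK_Z^\dagger r_i^\top$. If $i$ lies in the block $[\alpha,\beta]$, its online and reverse online scores are $\tau_i([\alpha,i])$ and $\tau_i([i,\beta])$.

For $x\in\mathbb R^d$, define

$$\pi_Z(x)=\Big((\mathbf 1_{j\in Z}\,r_jx)_{j\in[n]},\ \sqrt\gamma\,x\Big)\in\mathbb R^{n+d},\qquad u_i(Z)=\pi_Z(K_Z^\dagger r_i^\top).$$

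**Lemma 4.1.** *We have $\|u_i(Z)\|^2=\tau_i(Z)$ and $\|\pi_Z(x)\|^2=x^\top K_Zx$. If $i\in Z\subseteq Z'$, then $\langle u_i(Z),\pi_{Z'}(x)\rangle=r_ix$.*

*Proof.* For $Z\subseteq Z'$, we have $\langle\pi_Z(x'),\pi_{Z'}(x)\rangle=x'^\top K_Zx$. All three claims follow, since $r_i^\top$ lies in the range of $K_Z$. ∎

*Proof of Theorem 1.3.* Zero rows can be omitted. For every other row, let $\tilde r_i$ be the concatenation of $u_i([\alpha,i])$ and $u_i([i,\beta])$, where $[\alpha,\beta]$ is its block. Then $\|\tilde r_i\|^2=\tau_i$.

Let $w_i$ be the least power of two that is at least $\tau_i$. Let $\lambda$ be the largest power of two with $C_1\sqrt\lambda\le\varepsilon/6$. Apply Theorem 1.2 to the rows $\tilde r_i$, and take $U=U_\lambda$ and $p_i=p_i(\lambda)$. This gives the stated rates and sample sizes.

Suppose that a window $Z$ begins at the start of a block. Then $[\alpha,i]\subseteq Z$ for each $i\in Z$. By Lemma 4.1, the test vector $(\pi_Z(x),0)$ has inner product $r_ix$ with each such $\tilde r_i$. Theorem 1.2 gives

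$$\big|\,\|M_Zx\|-\|A_Zx\|\,\big|\le\frac\varepsilon6\sqrt{x^\top K_Zx},$$

and therefore

$$\big|\,\|M_Zx\|^2-\|A_Zx\|^2\big|\le\frac\varepsilon2\,x^\top K_Zx.\tag{12}$$

If $Z$ finishes at the end of a block, the test vector $(0,\pi_Z(x))$ gives (12) in the same way.

Every window $I$ covered by the theorem is a disjoint union of at most two windows of these kinds. Each has $K_Z\preceq K_I$. Adding their bounds completes the proof. ∎

## 5 Applications of Techniques

### 5.1 Covariance Matrix Approximation

The covariance algorithm of [BDU+19] downsamples rows by squared norm as they age. Theorem 1.2 shows that suitable priorities make this kind of downsampling accurate in spectral norm at every time.

Discard zero rows and take each $w_i$ minimal. Define the *key* of row $i$ as the largest $\lambda$ with $i\in U_\lambda$. Suppose these keys are computed offline and supplied with the rows. Fix $m\ge1$. At time $t$, keep row $i$ only if its key is at least $\|A_{[i,t]}\|_F^2/m$. This threshold increases with $t$, so a discarded row is never needed again.

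For a nonempty window $I=[s,t]$, choose a power of two $\lambda$ between $\|A_I\|_F^2/m$ and $4\|A_I\|_F^2/m$. All of $U_\lambda\cap I$ is still stored, and Theorem 1.2 gives

$$\|A_I^\top A_I-M_{\lambda,I}^\top M_{\lambda,I}\|=O\Big(\frac{\|A_I\|\,\|A_I\|_F}{\sqrt m}+\frac{\|A_I\|_F^2}m\Big).$$

To count the stored rows, note that those with threshold in $(\lambda/2,\lambda]$ lie in a window of squared Frobenius norm at most $m\lambda$. They also belong to $U_\lambda$. By Theorem 1.2, there are $O(m)$ of them for each doubling of the squared Frobenius norm.

### 5.2 Graph Streams

Signings with small adjacency norm underlie the expander construction of Bilu and Linial [BL06]. We obtain one signing that works for every time interval.

**Corollary 5.1.** *Every sequence of edges without loops has a signing such that, for every window $I$, the signed adjacency matrix of its edges has norm $O(\sqrt{\Delta_I})$. Here $\Delta_I$ is the maximum degree within the window.*

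*Proof.* Let $L_i$ and $Q_i$ be the Laplacian and signless Laplacian of edge $i$. Apply Theorem 1.1 to $P_i=L_i\oplus Q_i$. Then $\operatorname{tr}P_i=4$ and $\|\sum_{i\in I}P_i\|\le2\Delta_I$. The signed adjacency matrix equals $\frac12\sum_{i\in I}\xi_i(Q_i-L_i)$, so its norm is at most $C_0\sqrt{8\Delta_I}$. ∎

### 5.3 Lower Bounds

*Proof of Theorem 1.4(1).* Incidence rows have squared norm two, so $\sigma_I^2\le4\Delta_I$. Under any signing, the signed Laplacian of the window has a row with $\Delta_I$ off-diagonal entries equal to $\pm1$. Its norm is at least $\sqrt{\Delta_I}\ge\sigma_I/2$. ∎

*Proof of Theorem 1.4(2).* We first describe an online adversary. It runs a knockout tournament with $2^L$ players. Player $j$ owns two coordinates $\alpha_j,\beta_j$. Its *score* is entry $(\alpha_j,\beta_j)$ of the current signed sum.

For a match between $j$ and $l$, let $s_j,s_l$ be the signs of their scores, taking the sign of zero to be $1$. The adversary presents the unit row

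$$\tfrac12\big(\mathbf e_{\alpha_j}+s_j\mathbf e_{\beta_j}+\mathbf e_{\alpha_l}-s_l\mathbf e_{\beta_l}\big).$$

If it receives sign $1$, the absolute score of $j$ rises by $1/4$, and $j$ advances. Otherwise the same happens for $l$. The champion has absolute score $L/4$, so the signed sum has at least this norm.

Each coordinate occurs in at most $L$ rows, and each row satisfies $(rx)^2\le\sum_{a\in\operatorname{supp}r}x_a^2$. Thus the variance $\sum r^\top r$ has norm at most $L$. This proves the online statement.

Now arrange all possible plays in a finite binary tree. Each node holds the next row, and its children correspond to the two possible signs. Traverse the tree depth first, inserting a row on entry and deleting it on exit. The current rows always form part of one play, so their variance has norm at most $L$. Given any signing of the nodes, follow its signs from the root. The resulting complete play is present at some time and has error at least $L/4$. ∎

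*Proof of Theorem 1.4(3).* Let $m$ be even, and let $Z_1,\dots,Z_d$ list the subsets of $[m]$ of size $m/2$. Define *core* rows $c_1,\dots,c_m\in\mathbb R^{1\times d}$ by $c_j(k)=\mathbf 1_{j\in Z_k}$. Define *guard* rows $g_k=\sqrt{md}\,\mathbf e_k$. Consider the stream

$$g_2,\dots,g_d,\quad c_1,\dots,c_m,\quad g_1,\dots,g_{d-1},$$

with $W=m+d-1$, so that $m=\Theta(\log W)$. Its $k$th window of length $W$ contains every core row and every guard except $g_k$.

We express $c_j$ using the rows of this window. If $j\in Z_k$, start with the average of the core rows indexed by $Z_k$; otherwise start with zero. This matches coordinate $k$, using coefficients of squared norm at most $2/m$. Every other coordinate is wrong by at most one, and the guards correct these at an additional cost of at most $1/m$. By Fact A.2, $c_j$ has leverage score at most $3/m$.

A sample with at most $m/2$ core rows misses some $Z_k$ entirely. In the $k$th window, column $k$ of the sample is then zero, while column $k$ of the input is not. ∎

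## A Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $K^\dagger$ for the pseudoinverse. The identity matrix is $\mathrm{Id}$, and $X\preceq Y$ means that $Y-X$ is PSD. Real-arithmetic operations include comparisons and square roots. We use the following standard facts.

**Fact A.1.** For PSD $P$, the function $S\mapsto\operatorname{tr}(PS^{-1})$ is convex and nonincreasing on positive definite matrices. For PSD $P$ and $X$, we have $PXP\preceq\operatorname{tr}(PX)\,P$.

**Fact A.2.** The leverage score of a row $r$ of $A$ equals $\min\{\|u\|^2:u^\top A=r\}$.

**Fact A.3** (cf. [CMP16]). For $\gamma>0$, the online $\gamma$-ridge leverage scores of the rows of $A$, in any order, sum to at most $d\log(1+\|A\|^2/\gamma)$.

Indeed, adding a row of score $\tau$ raises the log-determinant of the regularized Gram matrix by $-\log(1-\tau)\ge\tau$. If all nonzero singular values of consecutive rows are at least $\sqrt\gamma$, each unregularized score is at most twice the corresponding $\gamma$-ridge score. This gives the sample size stated after Theorem 1.3.
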